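# The implied prior in an autoregressive process: sharp rates, unit roots and the exact confidence density

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary Gaussian autoregression of order $p$, Larsson (2025) showed that the log prior implied by a normal approximation to the confidence density is constant up to $O_p(\sqrt n)$. We find this prior in closed form. With the variance estimated, the error is $O_p(1)$, and we give its limit. The distance to the flat prior posterior is of exact order $1/\{1+n(1-\rho)\}$, uniformly over all parameters with largest root modulus $\rho\le1$. We then treat the exact confidence density. Its implied prior is flat while the Wald statistic stays below $\log n$, and for $p\geq2$ this threshold is in general sharp. At fixed parameter values in an explicit region, the prior has a nonconstant limit. For every $p\ge2$, the exact density has negative mass that does not vanish asymptotically.

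*Keywords*: Autoregression, Confidence density, Implied prior, Saddlepoint approximation, Unit roots.

## 1 Introduction

A Bayesian obtains a distribution for an unknown parameter by combining the likelihood with a prior. The fiducial argument of Fisher (1930), and the confidence distributions that grew out of it (Cox, 1958; Schweder and Hjort, 2016), use the sampling model alone.

The two approaches may be compared through the implied prior, which is the confidence density divided by the likelihood; see Efron (1993) and Pawitan and Lee (2021). In regular one parameter models, the work of Welch and Peers (1963) points to the Jeffreys prior. Near an autoregressive unit root, flat prior and frequentist inference are known to disagree (Sims and Uhlig, 1991).

For a stationary Gaussian autoregression of order $p$, Larsson (2025, Proposition 1), extending the case $p=1$ in Larsson (2024), proved that

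$$n^{-1}\log\frac{\tilde c(\phi)}{L(\phi,\sigma^2)}=\frac{\log(2\pi\sigma^2)+1}{2}+\frac p2\frac{\log n}{n}+O_p(n^{-1/2}).\tag{1}$$

Here $L$ is the likelihood and $\tilde c$ is a normal approximation to the confidence density. We know of no sharper result. It has three limitations: the prior itself may vary by a factor $\exp\{O_p(\sqrt n)\}$, roots near the unit circle are excluded, and the exact confidence density is not covered. Our Proposition 1 removes the first limitation, Proposition 2 the second, and Propositions 3–5 the third.

Several of our tools are borrowed. The density formula in Appendix 2 is a saddlepoint approximation of the kind developed for serial correlations by Daniels (1956), Phillips (1978) and Butler and Paolella (1998). We prove a version that may be differentiated in the parameter. It uses the change of parameter of Durbin (1980) and the estimating equation representation of Skovgaard (1990). Lyapunov equations for the sample Gram matrix appear in, for example, González and Rojas (2019). The blocking argument in Appendix 1 follows the small ball idea of Simchowitz et al. (2018).

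Section 2 recalls the definitions, section 3 states the results, section 4 works out orders one and two, and section 5 concludes. The longer proofs are in the appendices.

## 2 Confidence distributions

Let $\hat\phi$ estimate $\phi\in\mathbb R^p$, and let $x$ be its observed value. Following Larsson (2025), define

$$C(\phi;x)=P_\phi(\hat\phi\ge x),\qquad c(\phi;x)=\frac{\partial^p C(\phi;x)}{\partial\phi_1\cdots\partial\phi_p},\tag{2}$$

where vector inequalities are componentwise. For $p=1$, $C$ is the usual P value function. We call $c$ the exact confidence density, although (2) does not guarantee that it is nonnegative. The implied prior is $c$ divided by the likelihood. Factors that are free of $\phi$ do not affect its shape.

## 3 The autoregressive model

### 3.1 Preliminaries

Fix $p$, let $n>p$, and suppose that

$$y_t=\phi'X_t+\varepsilon_t,\qquad X_t=(y_{t-1},\dots,y_{t-p})',\qquad t=1,\dots,n,$$

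with $X_1=0$ and independent $N(0,\sigma^2)$ errors. The true parameter is $\phi_0=(\phi_{10},\dots,\phi_{p0})'$. Put

$$G=\sum_{t=1}^nX_tX_t',\qquad A(z)=\sum_{t=1}^n(y_t-z'X_t)^2,\qquad S(z)=\sum_{t=1}^nX_t(y_t-z'X_t).$$

Almost surely $G$ is nonsingular. The least squares estimator satisfies $S(z)=G(\hat\phi-z)$. We write

$$\hat\sigma^2=A(\hat\phi)/n,\qquad v=X_{n+1},\qquad \xi_n=v/\hat\sigma .$$

Let $F_z$ be the companion matrix with first row $z'$, and let $\rho(z)$ be its spectral radius. The stationarity region is $\Theta=\{z:\rho(z)<1\}$. With $e_j$ the $j$th unit vector, define on $\Theta$

$$R(z)=\sum_{k\ge0}F_z^ke_1e_1'(F_z')^k,\qquad\Omega(z)=R(z)^{-1}.$$

For $\phi_0\in\Theta$ we have the standard limits in distribution

$$\sqrt n(\hat\phi-\phi_0)\to N\{0,\Omega(\phi_0)\},\quad \sqrt n(\hat\sigma^2/\sigma^2-1)\to N(0,2),\quad \xi_n\to\xi\sim N\{0,R(\phi_0)\}.$$

The entries of $\Omega$ are known explicitly (Siddiqui, 1958). We need only

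$$\Omega_{11}(z)=\Omega_{pp}(z)=1-z_p^2,\qquad \Omega_{p-1,p}(z)=-z_1-z_{p-1}z_p\quad(p\ge2).\tag{3}$$

For $\alpha\subseteq\{1,\dots,p\}$, let $\bar\alpha$ be its complement and $\Omega_\alpha$ the principal submatrix indexed by $\alpha$. We write $\Omega_{-j}$ when only $j$ is omitted. The symbol $\partial_j$ means differentiation in the $j$th autoregressive coefficient, and $\partial_\alpha=\prod_{j\in\alpha}\partial_j$. Finally, $\varphi(\cdot\,;\Sigma)$ is the $N(0,\Sigma)$ density.

### 3.2 Confidence density function

The functions in (2) are smooth in $\phi$ and do not depend on $\sigma^2$. We write $c(\phi)=c(\phi;\hat\phi)$. The normal approximation in (1) is defined when $\hat\phi\in\Theta$, and equals

$$\tilde c(\phi)=\Big(\frac n{2\pi}\Big)^{p/2}\{\det R(\hat\phi)\}^{1/2}e^{-Q(\phi)/2},\qquad Q(\phi)=n(\phi-\hat\phi)'R(\hat\phi)(\phi-\hat\phi).$$

Here $Q$ is the Wald statistic.

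### 3.3 Likelihood

The likelihood and the profile likelihood are

$$L(\phi,\sigma^2)=(2\pi\sigma^2)^{-n/2}e^{-A(\phi)/(2\sigma^2)},\qquad L_*(\phi)=\{2\pi eA(\phi)/n\}^{-n/2}.$$

For $z\in\Theta$, $\phi\in\mathbb R^p$ and $d=\phi-z$, define

$$M(z,\phi)=\sum_{k\ge0}(F_z')^kdd'F_z^k,\qquad q(z,\phi)=1+d'R(z)d,\qquad\eta(z,\phi)=F_z'Me_1-d.$$

**Lemma 1.** *For every data set,*

$$A(\phi)=qA(z)+2\eta'S(z)-v'Mv.\tag{4}$$

**Proof.** Put $r_t=y_t-z'X_t$, so that $X_{t+1}=F_zX_t+e_1r_t$. Since $M-F_z'MF_z=dd'$ and $e_1'Me_1=q-1$,

$$(d'X_t)^2=X_t'MX_t-X_{t+1}'MX_{t+1}+2r_te_1'MF_zX_t+(q-1)r_t^2.$$

Sum over $t$ and insert into $A(\phi)=A(z)-2d'S(z)+\sum_t(d'X_t)^2$. ∎

### 3.4 Implied prior of the approximate density

The natural normalizing factor is

$$K_n=\Big(\frac n{2\pi}\Big)^{p/2}\{\det R(\hat\phi)\}^{1/2}(2\pi e\hat\sigma^2)^{n/2}.$$

**Proposition 1.** *Whenever $\hat\phi\in\Theta$, and for all $\phi\in\mathbb R^p$,*

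$$\frac{\tilde c(\phi)}{L(\phi,\hat\sigma^2)}=K_n\exp\Big\{-\frac12\xi_n'M(\hat\phi,\phi)\xi_n\Big\}.\tag{5}$$

*If $\phi_0\in\Theta$, the exponential factor converges in distribution, in the topology of locally uniform convergence, to the almost surely nonconstant function $\exp\{-\xi'M(\phi_0,\phi)\xi/2\}$. Moreover, uniformly for bounded $\phi$,*

$$n^{-1}\log\frac{\tilde c(\phi)}{L(\phi,\hat\sigma^2)}=\frac{\log(2\pi\hat\sigma^2)+1}2+\frac p2\frac{\log n}n+O_p(n^{-1}),\tag{6}$$

$$n^{-1}\log\frac{\tilde c(\phi)}{L(\phi,\sigma^2)}=\frac{\log(2\pi\sigma^2)+1}2+\frac p2\frac{\log n}n+\frac{q(\phi_0,\phi)}2\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)+O_p(n^{-1}).\tag{7}$$

**Proof.** See Appendix 1. ∎

Since the limit is nonconstant, the order of the remainder in (6) cannot be improved. By (7), $\sqrt n$ times the remainder in (1) is asymptotically centered normal with standard deviation $q(\phi_0,\phi)/\sqrt2$. For $p=1$ this corrects the coefficient stated after Proposition 1 of Larsson (2025).

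Next, we let the roots approach or reach the unit circle. Let $\pi_n$ be the $N(\hat\phi,\hat\sigma^2G^{-1})$ density. This is the posterior obtained from $L(\phi,\hat\sigma^2)$ and a flat prior on $\mathbb R^p$. Put $\Delta_n=\frac12\int|\tilde c-\pi_n|$, and set $\Delta_n=1$ if $\hat\phi\notin\Theta$.

**Proposition 2.** *For every $\epsilon>0$ there is $k=k(p,\epsilon)$ such that, for all $n\ge p(p+1)$, all $\sigma^2$ and all $\phi_0$ with $\rho=\rho(\phi_0)\le1$,*

$$P\Big\{\frac{k^{-1}}{1+n(1-\rho)}\le\Delta_n\le\frac k{1+n(1-\rho)}\Big\}\ge1-\epsilon.$$

**Proof.** See Appendix 1. ∎

Thus, along any sequence of nonexplosive models, $\Delta_n\to0$ in probability if and only if $n(1-\rho)\to\infty$. The roots may be complex or multiple, and they may approach the circle at different speeds.

### 3.5 Implied prior of the exact density

In this subsection $\phi_0\in\Theta$ is fixed. The normalized implied prior is

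$$g(\phi)=\frac{c(\phi)}{K_nL_*(\phi)}.$$

Its first correction term involves the bounded function

$$\gamma(h)=\sum_{j=1}^p\int_{-\infty}^{h_j}\partial_j\varphi\{(h_1,\dots,h_{j-1},u,h_{j+1},\dots,h_p);\Omega(\phi)\}\Big|_{\phi=\phi_0}du.$$

**Proposition 3.** *Put $h=\sqrt n(\phi-\hat\phi)$. For every $k$, uniformly on $\{\phi:Q(\phi)\le k\log n\}$,*

$$g(\phi)=1+(2\pi)^{p/2}\{\det\Omega(\phi_0)\}^{1/2}\,\frac{e^{Q(\phi)/2}}{\sqrt n}\{\gamma(h)+o_p(1)\}.\tag{8}$$

*For any sequence $\omega_n\to\infty$, the following limits hold in probability.*

*(a) On $\{Q\le\log n-\omega_n\}$, $g\to1$ uniformly.*

*(b) Suppose that $p\ge3$, or that $p=2$ and $\phi_{20}\ne0$. On $\{Q\le\log n+\omega_n\}$, $\sup g\to\infty$ and $\inf g\to-\infty$.*

**Proof.** See Appendix 3. ∎

In particular, the exact implied prior is flat with relative error $O_p(n^{-1/2})$ on every Wald region of fixed level. On the sets in Proposition 3, $L_*(\phi)/L(\phi,\hat\sigma^2)=1+O_p(n^{-1}\log^2n)$, so either likelihood may be used there.

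The set on which flatness fails has vanishing posterior probability. For $c$, however, it is not negligible.

**Proposition 4.** *Let $w\ge0$ be continuous with compact support in $\Theta$. Then, in probability,*

$$\int w\,|c-\pi_n|\to\mu(w),\qquad\int w\max(-c,0)\to\frac{\mu(w)}2,$$

*where*

$$\mu(w)=\sum_{0<|\alpha|<p}\int_{\phi_{\bar\alpha}>\phi_{0\bar\alpha}}\Big[w(\phi)\int_{\mathbb R^{|\alpha|}}\big|\partial_{\bar\alpha}\varphi\{u;\Omega_\alpha(\phi)\}\big|\,du\Big]_{\phi_\alpha=\phi_{0\alpha}}d\phi_{\bar\alpha}.$$

*If $p=1$, then $\mu(w)=0$. If $p\ge2$ and $w(\phi_0)>0$, then $\mu(w)>0$.*

**Proof.** See Appendix 3. ∎

Hence, for $p\ge2$, the function $C$ in (2) is not a distribution function, with probability tending to one. No posterior, under any prior, approximates $c$ in $L^1$.

Finally, we keep $\phi$ fixed, as in (1). In the next formula and in (9), the functions $R$, $M$, $q$ and the derivatives of $q(z,\phi)$ are evaluated at $z=\phi_0$. Define

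$$\Pi(\phi)=\det(I-RM/q)^{-1/2}\prod_{j=1}^p\Big(-\frac{\partial q/\partial\phi_j}{\partial q/\partial z_j}\Big).$$

**Proposition 5.** *(a) There is a neighbourhood of $\phi_0$ in which every $\phi$ with $\partial q/\partial z_j>0$ for all $j$ satisfies*

$$g(\phi)=\Pi(\phi)\exp\Big(-\frac{\xi_n'M\xi_n}{2q}\Big)+o_p(1).\tag{9}$$

*(b) If $p=1$, then (9) holds for every real $\phi$ with $|\phi_0(\phi-\phi_0)|<1-\phi_0^2$, where we set $\Pi(\phi_0)=1$.*

*(c) If $p\ge2$, every neighbourhood of $\phi_0$ contains a nonempty open set of points $\phi$ at which $n^{-1}\log|g(\phi)|$ converges in probability to a strictly positive limit.*

**Proof.** See Appendix 3. ∎

The region in (a) contains $\phi_0-\epsilon\Omega(\phi_0)b$ for every vector $b>0$ and all small $\epsilon>0$, and $\Pi>0$ at these points. Wherever (9) holds with $\Pi>0$, the expansion (6) is valid for the exact ratio $c/L_*$. By (c), it cannot hold in a full neighbourhood of $\phi_0$ when $p\ge2$, even with remainder $o_p(1)$.

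Profiling matters at fixed $\phi$. By (4), replacing $L_*$ by $L(\phi,\sigma^2)$ adds $(q-1-\log q)/2+o_p(1)$ to $n^{-1}$ times the log ratio.

## 4 Examples

For $p=1$, we have $q=(1-2z\phi+\phi^2)/(1-z^2)$ and $M=q-1$. This gives

$$\Pi(\phi)=\Big(\frac{1-\phi_0^2}{1-\phi_0\phi}\Big)^{3/2}\Big(\frac{1-2\phi_0\phi+\phi^2}{1+\phi_0\phi-2\phi_0^2}\Big)^{1/2}.$$

For white noise data, $\Pi(\phi)=(1+\phi^2)^{1/2}$. At $\phi=\phi_0$, the logarithmic derivative of the main term of (9) is $\phi_0/(1-\phi_0^2)$. This is also the logarithmic derivative of the Jeffreys prior $(1-\phi^2)^{-1/2}$. If $\phi_0\neq0$, then $\Pi$ diverges at both ends of the interval in Proposition 5(b).

For $p=2$, (3) shows that only $\alpha=\{1\}$ contributes to $\mu$. The negative part of $\partial\varphi(u;s)/\partial s$ has integral $(2\pi e)^{-1/2}/s$. Therefore

$$\frac{\mu(w)}2=\frac1{\sqrt{2\pi e}}\int_{\phi_{20}}^{1-|\phi_{10}|}w(\phi_{10},t)\frac{2|t|}{1-t^2}\,dt.$$

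Let $w$ increase to one on $\Theta$. For $\phi_0=(0.4,0.2)$, the limiting negative mass tends to $(2\pi e)^{-1/2}\log1.5\approx0.098$. For $\phi_0=(0,0)$ it tends to infinity.

These are the two designs in the coverage study of Larsson (2025). He found that regions based on a smoothed estimate of $c$ were large, especially at $(0,0)$. This is consistent with Proposition 4, although we have not analysed his smoothing step.

## 5 Concluding remarks

For the normal approximation, the implied prior is now known exactly, and the flat prior posterior matches $\tilde c$ precisely when $n(1-\rho)\to\infty$. For the exact density, the prior is locally flat for every $p$. However, the flat prior posterior approximates $c$ in $L^1$ on compact subsets of $\Theta$ only when $p=1$.

Propositions 3–5 assume a fixed stationary parameter, and their unit root counterparts remain open. We have also not determined the sharp threshold in Proposition 3 when $p=2$ and $\phi_{20}=0$. Propositions 4 and 5 do cover that case.

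## Appendix 1: Proofs of propositions 1 and 2

In the appendices, $\kappa$ is a positive constant that may change from line to line, and $\lesssim$ hides a constant factor. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order.

**Proof of Proposition 1.** Take $z=\hat\phi$ in (4), and write $\hat q=q(\hat\phi,\phi)$ and $\hat M=M(\hat\phi,\phi)$. Then

$$A(\phi)/\hat\sigma^2=n\hat q-\xi_n'\hat M\xi_n,\qquad n\hat q=n+Q(\phi).\tag{10}$$

This gives (5). The limit and (6) follow from $\hat\phi\to\phi_0$ and $\xi_n\to\xi$. The limit is nonconstant because $\xi'M(\phi_0,\phi)\xi\ge\{(\phi-\phi_0)'\xi\}^2$ and $M(\phi_0,\phi_0)=0$. Also by (10),

$$\frac{A(\phi)}{2\sigma^2}-\frac{Q(\phi)}2=\frac n2+\frac{n\hat q}2\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)+O_p(1).$$

Since $\hat q=q(\phi_0,\phi)+O_p(n^{-1/2})$, this proves (7). ∎

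**Proof of Proposition 2.** By scale invariance, take $\sigma=1$. In this proof, constants depend only on $p$, and $O_p$ bounds are uniform in $n$ and $\phi_0$. Write $F=F_{\phi_0}$, $\delta=\hat\phi-\phi_0$ and $v_k=F_{\hat\phi}^kv$.

On $\{\hat\phi\in\Theta\}$, put $W=\sum_{k\ge0}v_kv_k'$. Comparing the quadratic terms in (10) gives $n\hat\sigma^2R(\hat\phi)=G+W$. An affine map therefore takes $\pi_n$ and $\tilde c$ to $N(0,I)$ and $N[0,\operatorname{diag}\{(1+\beta_j)^{-1}\}]$, where the $\beta_j\ge0$ are the eigenvalues of $G^{-1}W$. The total variation distance between product measures lies between the largest marginal distance and the sum of the marginal distances. Hence, with $\beta=\max_j\beta_j$,

$$\min(1,\beta)\lesssim\Delta_n\lesssim\min(1,\beta).\tag{11}$$

*Step 1: the Gram matrix.* Let $\Gamma_m=\sum_{k<m}F^ke_1e_1'(F')^k$, the covariance matrix of $X_{m+1}$. It is nonsingular for $m\ge p$. Take $l=\lfloor n/\{p(p+1)\}\rfloor$ and $m=pl$.

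The characteristic polynomial of $F^l$ has coefficients bounded by $2^p$. By the Cayley–Hamilton theorem, each $F^{il}$ with $i\le2p(p+1)$ is a combination of $I,F^l,\dots,F^{(p-1)l}$ with bounded coefficients. Splitting the sum defining $\Gamma_n$ into blocks of length $l$ and using Cauchy–Schwarz gives $\kappa\Gamma_n\preceq\Gamma_m$.

For $1\le j\le m$, let $Z_j$ have columns $\Gamma_m^{-1/2}X_{j+im}$, $i=1,\dots,p$. Given $X_1,\dots,X_{j+(i-1)m}$, column $i$ is normal with covariance $I$. Its distance to the span of the earlier columns is thus at most $s$ with probability at most $s$. It follows that $1/|\det Z_j|=O_p(1)$. Also $E\|Z_j\|_F^2\lesssim1$, so $\|Z_j^{-1}\|=O_p(1)$, uniformly in $j$.

Given $\epsilon$, choose $s>0$ such that $P(Z_jZ_j'\succeq sI)\ge1-\epsilon$ for all $j$. By Markov's inequality, with probability at least $1-2\epsilon$ this event occurs for at least half of the $j$. In that case $G\succeq(ms/2)\Gamma_m$. Since $E\{S(\phi_0)S(\phi_0)'\}=E(G)\preceq n\Gamma_n$, we obtain

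$$\|\Gamma_n^{1/2}G^{-1}\Gamma_n^{1/2}\|=O_p(n^{-1}),\qquad\delta'G\delta=S(\phi_0)'G^{-1}S(\phi_0)=O_p(1).\tag{12}$$

*Step 2: the lower bound.* Choose $b\in\mathbb C^p$ with $b'F=\lambda b'$, $|\lambda|=\rho$ and $b'e_1=1$. This normalization is possible because $e_1,\dots,F^{p-1}e_1$ form a basis. Then $b'X_{t+1}=\lambda b'X_t+\varepsilon_t$, and

$$s_n:=E|b'v|^2=\sum_{k<n}\rho^{2k}\ge\frac{\kappa n}{1+n(1-\rho)}.$$

Markov's inequality gives $U:=\sum_{t\le n}|b'X_t|^2=O_p(ns_n)$. The real or the imaginary part of $b'v$ is normal with variance at least $s_n/2$, so $s_n/|b'v|^2=O_p(1)$.

On $\{\hat\phi\in\Theta\}$ we have $v_k\to0$ and $b'v_{k+1}=\lambda b'v_k+\delta'v_k$. Consequently

$$|b'v_k|^2-|b'v_{k+1}|^2\le(1-\rho^2)|b'v_k|^2+2|b'v_k|\,|\delta'v_k|.$$

Summing over $k$, and using Cauchy–Schwarz and $W\preceq\beta G$,

$$|b'v|^2\le\beta\{(1-\rho^2)U+2(U\,\delta'G\delta)^{1/2}\}.$$

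On this event, therefore,

$$1/\beta=O_p\{n(1-\rho)+(n/s_n)^{1/2}\}=O_p\{1+n(1-\rho)\}.$$

The lower bound follows from (11). It is trivial when $\hat\phi\notin\Theta$.

*Step 3: the upper bound.* Since $\Delta_n\le1$, we may assume that $n(1-\rho)$ exceeds a large constant depending on $p$ and $\epsilon$. Put $R=R(\phi_0)$, $T=R^{-1/2}FR^{1/2}$ and $\tilde e=R^{-1/2}e_1$, so that $TT'+\tilde e\tilde e'=I$. For $|\zeta|=1$ and $Y=(I-\zeta T)^{-1}$, the relation $\zeta YT=Y-I$ yields

$$Y\tilde e\tilde e'Y^*=Y+Y^*-I.\tag{13}$$

Taking traces, with $\lambda_j$ the eigenvalues of $F$,

$$|Y\tilde e|^2=\sum_j\operatorname{Re}\frac{1+\zeta\lambda_j}{1-\zeta\lambda_j}\le\frac{2p}{1-\rho}.\tag{14}$$

The mean of $|Y\tilde e|^2$ over the circle is $p$. By (13) and Parseval's identity, the mean of $|Y\tilde e|^4$ is $p+2\sum_{k\ge1}\|T^k\|_F^2$. Hence

$$\tau:=\sum_{k\ge0}\|T^k\|_F^2\le\frac{2p^2}{1-\rho}.$$

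As $\|T\|\le1$, we have $\|T^n\|^2\le\tau/n\le1/2$, and so $\Gamma_n=R-F^nR(F')^n\succeq R/2$. Now (12) shows that $\|R^{1/2}G^{-1}R^{1/2}\|$ and $|\tilde\delta|^2$ are $O_p(n^{-1})$, where $\tilde\delta=R^{1/2}\delta$. In particular, $2p|\tilde\delta|^2/(1-\rho)\le1/4$ with probability at least $1-\epsilon$.

On this event, take any vector $u_0$ and put $u_k=R^{-1/2}F_{\hat\phi}^kR^{1/2}u_0$. Then

$$u_k=T^ku_0+\sum_{i<k}T^{k-1-i}\tilde e\,\tilde\delta'u_i.$$

By (14) and Parseval's identity, the convolution on the right has $\ell^2$ operator norm at most $1/2$. Applying this on finite initial segments gives $\sum_k|u_k|^2\le4\tau|u_0|^2$. Since $u_0$ is arbitrary, $\hat\phi\in\Theta$.

Finally, take $u_0=R^{-1/2}v$, for which $E|u_0|^2\le p$. Then

$$\beta\le\|R^{1/2}G^{-1}R^{1/2}\|\sum_k|u_k|^2=O_p(\tau/n),$$

and (11) completes the proof. ∎

## Appendix 2: The density of the estimator

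We take $\sigma=1$. Constants may now depend on the compact parameter set under consideration. Insert (4) into the likelihood and rescale $y=(y_1,\dots,y_n)'$. For measurable $T\ge0$ this gives

$$E_\phi T(y)=q^{-n/2}E_z\Big[T(q^{-1/2}y)\exp\Big\{-\frac{\eta'S(z)}q+\frac{v'Mv}{2q}\Big\}\Big].\tag{15}$$

**Lemma 2.** *Let $r\in\{0,1\}$. Let $(z,N)$ range over a compact set on which $z\in\Theta$, $N$ is symmetric and $N\prec\Omega(z)$. For every $k$ and all large $n$, the measure*

$$E_z\big[\{\det(G/n)\}^re^{v'Nv/2};\ n^{-1/2}S(z)\in du\big]$$

*has a density $b_{n,r}(u;z,N)$ whose derivatives in $(u,z,N)$ of orders $0,\dots,k$ are continuous and bounded uniformly in $n,u,z,N$. Moreover,*

$$b_{n,r}(0;z,N)\to(2\pi)^{-p/2}\{\det R(z)\}^{r-1}\det\{\Omega(z)-N\}^{-1/2}.$$

**Proof.** Let $J$ be the $n\times n$ lag matrix, $H=(I-\sum_jz_jJ^j)^{-1}$ and $H_j=J^jH$. Under $P_z$,

$$G_{jk}=\varepsilon'H_j'H_k\varepsilon,\qquad S_j(z)=\varepsilon'H_j\varepsilon,\qquad v=V\varepsilon,$$

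where $V$ consists of $p$ rows of $H$ and $VV'\preceq R(z)$. The moving average coefficients are absolutely summable, locally uniformly in $z$. Thus $H$ has bounded operator norm, and so do its $z$ derivatives of each fixed order. Also $E(G)\succeq\kappa nI$ for large $n$.

For $t\in\mathbb R^p$ and a small real $p\times p$ matrix $\Lambda$,

$$\Psi_n:=E_z\exp\Big\{\frac{\operatorname{tr}(\Lambda G)}n+\frac{v'Nv}2+\frac{it'S(z)}{\sqrt n}\Big\}=\det(D-iB)^{-1/2},$$

where

$$D=I-V'NV-\frac1n\sum_{j,k}\Lambda_{jk}(H_j'H_k+H_k'H_j),\qquad B=\frac1{\sqrt n}\sum_jt_j(H_j+H_j').$$

Since $N\preceq(1-\kappa)\Omega(z)$ and $V'\Omega(z)V\preceq I$, the eigenvalues of $D$ are bounded away from zero and infinity. Hence $\|(D-iB)^{-1}\|\lesssim1$. The trace norm of $I-D$ is bounded, so $\det D\ge\kappa$.

We have $\|B\|^2\lesssim|t|^2/n$. Because the $H_j$ are strictly lower triangular, $\|B\|_F^2=2t'E(G)t/n\ge\kappa|t|^2$. The eigenvalues $\nu_j$ of $D^{-1/2}BD^{-1/2}$ therefore satisfy $\max\nu_j^2\lesssim|t|^2/n$ and $\sum\nu_j^2\ge\kappa|t|^2$. By concavity of $\log(1+x)$,

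$$|\Psi_n|=(\det D)^{-1/2}\prod_j(1+\nu_j^2)^{-1/4}\lesssim(1+|t|^2/n)^{-\kappa n}.\tag{16}$$

Put $Z=I-D+iB$. This matrix and its derivatives in $(z,N,\Lambda)$ have trace $O(1)$ and Frobenius norm $O(1+|t|)$. For any first order derivative $\partial$ in these variables,

$$2\,\partial\log\Psi_n=\operatorname{tr}(\partial Z)+\operatorname{tr}\{(I-Z)^{-1}Z\,\partial Z\}.$$

Further differentiation of the last term gives traces of products containing at least two factors that are $Z$ or derivatives of $Z$. Each derivative of $\log\Psi_n$ is thus bounded by a polynomial in $|t|$, uniformly in $n$. Consequently, each derivative of $\Psi_n$ is bounded by such a polynomial times the right side of (16). That side decreases with $n$, so for large $n$ there is a fixed integrable majorant, also after multiplication by $|t|^k$.

The Fourier transform of the measure in the lemma is $\{\det(\partial/\partial\Lambda)\}^r\Psi_n$ at $\Lambda=0$. Fourier inversion proves the first assertion.

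For the limit, $G/n\to R=R(z)$ in probability, and $n^{-1/2}S(z)$ and $v$ each converge to $N(0,R)$. They are asymptotically independent. Indeed, deleting the last $\lfloor\sqrt n\rfloor$ terms of $S(z)$, and keeping only the last $\lfloor\sqrt n\rfloor$ innovations in $v$, makes them independent at an $o_p(1)$ cost.

The weights are uniformly integrable, since $\det(G/n)$ has bounded moments and $N$ may be replaced by $(1+\epsilon)N$ for small $\epsilon$. So the Fourier transform tends to $(\det R)^r\det(I-RN)^{-1/2}e^{-t'Rt/2}$. Dominated convergence in the inversion formula finishes the proof. ∎

Define

$$\mathcal D=\{(z,\phi):z\in\Theta,\ M(z,\phi)/q(z,\phi)\prec\Omega(z)\}.$$

This set is open and contains all points $(z,z)$ with $z\in\Theta$.

**Lemma 3.** *On each relatively compact open subset of $\mathcal D$, and for large $n$, the density of $\hat\phi$ at $z$ under $P_\phi$ is*

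$$f_n(z;\phi)=\Big(\frac n{2\pi}\Big)^{p/2}q(z,\phi)^{-n/2}a_n(z,\phi),$$

*where $a_n\to a:=\det\{\Omega(z)-M/q\}^{-1/2}$ uniformly, together with the derivatives of any fixed order. Also, $a_n(z,\phi)=a_n(z,z)+O(|\phi-z|^2)$ uniformly.*

**Proof.** Let $\psi_\epsilon$ be a probability density supported in the ball of radius $\epsilon$ about zero. Fix $\phi$, and let $w$ be continuous with compact support in the relevant set of $z$. Since $S(z)=G(\hat\phi-z)$,

$$\int w(z)E_\phi[\det G\;\psi_\epsilon\{S(z)\}]\,dz=E_\phi\int w(\hat\phi-G^{-1}s)\psi_\epsilon(s)\,ds\to E_\phi w(\hat\phi)$$

as $\epsilon\to0$. By (15), the expectation on the left equals

$$n^{p/2}q^{-n/2}\int\psi_\epsilon(s)e^{-\eta's}b_{n,1}(qs/\sqrt n;z,M/q)\,ds.$$

Bounded convergence gives the density formula, with $a_n=(2\pi)^{p/2}b_{n,1}(0;z,M/q)$. Lemma 2 and the Arzelà–Ascoli theorem give the convergence with derivatives. The last assertion follows from $M/q=O(|\phi-z|^2)$. ∎

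We also need a tail bound. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $P(|\varepsilon'B\varepsilon-\operatorname{tr}B|>n\epsilon)\le2e^{-\kappa n}$ for fixed $\epsilon>0$ and $n\times n$ matrices $B$ of bounded operator norm. Apply it to the entries of $G$ and $S(\phi)$. This yields $P_\phi(|\hat\phi-\phi|\ge\epsilon)\lesssim e^{-\kappa n}$, uniformly on compact subsets of $\Theta$.

The ratio $\partial_\alpha L(\phi,1)/L(\phi,1)$ is a polynomial in $G$ and $S(\phi)$, with $L^2(P_\phi)$ norm $O(n^p)$. By Cauchy–Schwarz,

$$\int_{|\hat\phi(y)-\phi|\ge\epsilon}|\partial_\alpha L(\phi,1)|\,dy\lesssim e^{-\kappa n}.\tag{17}$$

## Appendix 3: Proofs of propositions 3–5

Since $\hat\phi$ is consistent, a limit proved along every deterministic sequence $x=x_n\to\phi_0$ also holds in probability at $x=\hat\phi$.

### A decomposition of the exact density

Let $\phi$ range over a compact set $\mathcal K\subset\Theta$ with $\phi_0$ in its interior. Choose a smooth function $0\le\chi\le1$ that equals one near zero. Take its support so small that $(\phi-d,\phi)\in\mathcal D$ for all $\phi\in\mathcal K$ and $d\in\operatorname{supp}\chi$. Define

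$$k_n(u,\phi)=(2\pi)^{-p/2}\chi(d)\,a_n(\phi-d,\phi)\Big\{1+\frac{u'R(\phi-d)u}n\Big\}^{-n/2},\qquad d=\frac u{\sqrt n}.\tag{18}$$

By Lemma 3, this is the density of $\sqrt n(\phi-\hat\phi)$ multiplied by the cutoff. On its support $|u|^2/n$ is bounded. Hence, uniformly on $\mathbb R^p\times\mathcal K$,

$$|\partial_\alpha k_n(u,\phi)|\lesssim e^{-\kappa|u|^2},\qquad\partial_\alpha k_n(u,\phi)\to\partial_\alpha\varphi\{u;\Omega(\phi)\},\tag{19}$$

where the derivatives are taken with $u$ fixed.

With $h=\sqrt n(\phi-x)$,

$$C(\phi;x)=\int_{u\le h}k_n(u,\phi)\,du+E_\phi\big[1-\chi(\phi-\hat\phi);\ \hat\phi\ge x\big].$$

By (17), the mixed derivative of the last term is $O(e^{-\kappa n})$. In the first term, each differentiation acts either on an integration limit or on the second argument of $k_n$. Therefore

$$c(\phi;x)=\sum_{\alpha\subseteq\{1,\dots,p\}}n^{|\alpha|/2}r_{n,\alpha}(h,\phi)+O(e^{-\kappa n}),\tag{20}$$

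where

$$r_{n,\alpha}(h,\phi)=\int_{u_{\bar\alpha}\le h_{\bar\alpha}}\partial_{\bar\alpha}k_n\{(h_\alpha,u_{\bar\alpha}),\phi\}\,du_{\bar\alpha}.$$

By (19), $r_{n,\alpha}$ converges uniformly to the same expression with $\varphi\{\cdot\,;\Omega(\phi)\}$ in place of $k_n$. Also,

$$|r_{n,\alpha}(h,\phi)|\lesssim\exp\Big\{-\kappa|h_\alpha|^2-\kappa\sum_{j\in\bar\alpha}\min(h_j,0)^2\Big\}.\tag{21}$$

### A direction in which the covariance changes

For $p\ge2$, set $j_*=2$ if $p=2$ and $j_*=1$ otherwise. By (3), the matrix $\partial_{j_*}\Omega_{-j_*}(z)$ equals $-2z_2$ if $p=2$, and has an entry $-1$ if $p\ge3$. Thus

$$\partial_{j_*}\Omega_{-j_*}(z)\ne0\quad\text{unless }p=2\text{ and }z_2=0.\tag{22}$$

When this matrix is nonzero, $u\mapsto\partial_{j_*}\varphi\{u;\Omega_{-j_*}(z)\}$ is a normal density times a nonzero polynomial. Its integral is zero, so it takes both signs.

### Proof of Proposition 3

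We first show that, uniformly on $\mathcal K$,

$$a_n(\phi,\phi)=\{\det R(\phi)\}^{1/2}+O(n^{-1}).\tag{23}$$

By (17), $\int k_n(u,\phi)\,du=1+O(e^{-\kappa n})$. Expand (18) to first order in $d$, holding $u$ fixed, and then put $d=u/\sqrt n$. The constant term is a multivariate $t$ kernel, with integral $a_n(\phi,\phi)\{\det R(\phi)\}^{-1/2}\{1+O(n^{-1})\}$. The linear term is odd in $u$. The remainder is bounded by a constant times $n^{-1}(1+|u|^6)(1+\kappa|u|^2/n)^{-n/2}$, whose integral is $O(n^{-1})$. This proves (23).

By (10),

$$K_nL_*(\phi)=\Big(\frac n{2\pi}\Big)^{p/2}\{\det R(\hat\phi)\}^{1/2}\,\hat q^{-n/2}\Big(1-\frac{\xi_n'\hat M\xi_n}{n\hat q}\Big)^{-n/2}.\tag{24}$$

On $\{Q\le k\log n\}$, the last factor is $1+O_p(n^{-1}\log n)$, and $\hat q^{n/2}=e^{Q/2}\{1+o(1)\}$.

Now take $x=\hat\phi$ in (20). With probability tending to one, the term with $|\alpha|=p$ is $f_n(\hat\phi;\phi)$. By Lemma 3 and (23), its ratio to (24) is $1+O_p(n^{-1}\log n)$. The terms with $|\alpha|=p-1$ add up to $n^{(p-1)/2}\{\gamma(h)+o_p(1)\}$, and the remaining terms are $O(n^{(p-2)/2})$. Dividing by (24) proves (8). Part (a) follows because $\gamma$ is bounded.

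For (b), we may assume that $\omega_n\le\log n$. If $h_{j_*}\to\infty$ while the other coordinates $h_{-j_*}$ stay fixed, then

$$\gamma(h)\to\partial_{j_*}\varphi\{h_{-j_*};\Omega_{-j_*}(\phi)\}\big|_{\phi=\phi_0}.$$

By (22), $h_{-j_*}$ can be chosen to make this limit positive, and also to make it negative. In each case choose $h_{j_*}>0$ so that $Q=\log n+\omega_n$. Then $e^{Q/2}/\sqrt n\to\infty$, and (8) proves (b). ∎

### Proof of Proposition 4

Let $\mathcal K$ contain the support of $w$, and let $x_n\to\phi_0$. The sets

$$E_\alpha=\{\phi\in\mathcal K:\ |h_j|\le\log n\text{ for }j\in\alpha,\ \ h_j>\log n\text{ for }j\in\bar\alpha\}$$

are disjoint. In the term of (20) indexed by $\alpha$, change variables from $\phi$ to $(h_\alpha,\phi_{\bar\alpha})$. This absorbs the factor $n^{|\alpha|/2}$.

The $L^1$ norm of this term on $\mathcal K\setminus E_\alpha$ tends to zero. Indeed, (21) handles the parts where $|h_j|>\log n$ for some $j\in\alpha$, or $h_j<-\log n$ for some $j\in\bar\alpha$. On the remaining part, $\phi_{\bar\alpha}$ lies in a set of measure $O(n^{-1/2}\log n)$, and (21) again applies. Hence the terms may be treated separately, each on its own set $E_\alpha$.

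In the new variables, (19) and (21) give dominated almost everywhere convergence of the term to

$$\mathbf 1(\phi_{\bar\alpha}>\phi_{0\bar\alpha})\ \partial_{\bar\alpha}\varphi\{h_\alpha;\Omega_\alpha(\phi)\}\big|_{\phi_\alpha=\phi_{0\alpha}}.$$

For $\alpha=\emptyset$ the limit is a derivative of the constant one, and so vanishes. For $|\alpha|=p$ the term is nonnegative and its $L^1$ distance to $\tilde c$ tends to zero. By Proposition 2, $\tilde c$ may be replaced by $\pi_n$.

The other terms give $\mu(w)$. Each of their limits integrates to zero in $h_\alpha$, so its negative part carries half of its absolute mass.

Finally, if $p\ge2$ and $w(\phi_0)>0$, the contribution of $\bar\alpha=\{j_*\}$ is positive by (22). ∎

### Proof of Proposition 5

Write $\ell(z,\phi)=\frac12\log q(z,\phi)$, and denote partial derivatives by subscripts. At $z=\phi=\phi_0$, the Hessian of $\ell$ in $z$ is $R(\phi_0)$. Choose a closed ball $\mathcal B$ about $\phi_0$ such that $\mathcal B\times\mathcal B\subset\mathcal D$ and $\ell(\cdot,\phi)$ is strictly convex on $\mathcal B$ for all $\phi\in\mathcal B$.

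For $\phi$ in the concentric ball of half the radius, Lemma 3 and (17) give

$$c(\phi;x)=n^p\Big(\frac n{2\pi}\Big)^{p/2}\int_{z\in\mathcal B,\ z\ge x}e^{-n\ell(z,\phi)}\Big\{a\prod_j(-\ell_{\phi_j})+o(1)\Big\}dz+O(e^{-\kappa_0n}),\tag{25}$$

with a uniform $o(1)$ and some $\kappa_0>0$. In (a) and (c), we restrict $\phi$ further to the neighbourhood where $\ell(\phi_0,\phi)<\kappa_0$. The last term of (25) is then negligible.

(a) Let $x_n\to\phi_0$ and substitute $z=x_n+s/n$. Convexity and the positivity of all $\ell_{z_j}(\phi_0,\phi)$ give, for large $n$,

$$n\{\ell(z,\phi)-\ell(x_n,\phi)\}\ge\kappa\sum_js_j.$$

By dominated convergence,

$$c(\phi;x_n)=\Big(\frac n{2\pi}\Big)^{p/2}q(x_n,\phi)^{-n/2}\Big\{a\prod_j\frac{-\ell_{\phi_j}}{\ell_{z_j}}\Big|_{z=\phi_0}+o(1)\Big\}.\tag{26}$$

The last factor in (24) is $\exp\{\xi_n'M\xi_n/(2q)\}+o_p(1)$. Also $a(\det R)^{-1/2}=\det(I-RM/q)^{-1/2}$. Dividing (26) by (24) proves (9).

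(b) Let $p=1$. Direct calculation shows that $(z,\phi)\in\mathcal D$ exactly when $|z(\phi-z)|<1-z^2$. On this set $1-z\phi>0$, and

$$\eta=-\frac{(\phi-z)(1-z\phi)}{1-z^2},\qquad\ell_z=\frac{R(z)\eta}q.$$

The event $\{\hat\phi\ge x\}$ equals $\{S(x)\ge0\}$. If $\phi<x$, then $\eta>0$, and (15) with $z=x$ gives

$$C(\phi;x)=\frac{q^{-n/2}}{\sqrt n}\cdot\frac q\eta\int_0^\infty e^{-s}\,b_{n,0}\Big(\frac{qs}{\eta\sqrt n};x,\frac Mq\Big)ds.$$

If $\phi>x$, the same expression equals $C(\phi;x)-1$.

Let $x=x_n\to\phi_0\ne\phi$. By Lemma 2, the factor following $q^{-n/2}/\sqrt n$ has a bounded $\phi$ derivative and converges to $(2\pi)^{-1/2}a/\ell_z$. Differentiation therefore gives (26), and hence (9). The case $\phi=\phi_0$ follows from (8), since $Q(\phi_0)=O_p(1)$.

(c) Let $z^*(\phi)$ minimize $\ell(\cdot,\phi)$ over $\mathcal B\cap\{z\ge\phi_0\}$. By strict convexity it is unique and continuous in $\phi$. The conditions

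$$z^*\ne\phi_0,\qquad\ell_{\phi_j}(z^*,\phi)\ne0\ \text{ for all }j\tag{27}$$

therefore define an open set of $\phi$.

Under (27), the expression in braces in (25) has constant sign and is bounded away from zero near $z^*$. Outside any neighbourhood of $z^*$, the contribution to the integral is exponentially smaller. Hence $n^{-1}\log|c(\phi;x_n)|\to-\ell(z^*,\phi)$, and (24) gives

$$n^{-1}\log|g(\phi)|\to\ell(\phi_0,\phi)-\ell(z^*,\phi)>0$$

in probability.

It remains to find points satisfying (27) arbitrarily close to $\phi_0$. Put $z=\phi_0+te_{j_*}$ with $t>0$ small. By (22), there is $\omega\in(0,\infty)^{p-1}$ such that $\nu:=\omega'\{\partial_{j_*}\Omega_{-j_*}(z)\}\omega\ne0$. For $\phi=z-\Omega(z)b$, we have

$$q_{\phi_j}(z,\phi)=-2b_j,\qquad q_{z_j}(z,\phi)=2b_j-b'\{\partial_j\Omega(z)\}b.$$

Take $b_{-j_*}=\epsilon\omega$. By the implicit function theorem, $q_{z_{j_*}}=0$ has a solution $b_{j_*}=\nu\epsilon^2/2+O(\epsilon^3)$.

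For small $\epsilon>0$, all $b_j$ are nonzero and $q_{z_j}>0$ for $j\ne j_*$. The first order conditions of the convex problem then show that $z^*(\phi)=z$, so (27) holds. Taking $t$ and $\epsilon$ small brings $\phi$ as close to $\phi_0$ as required. ∎
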